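# The Exact Delay-Independent Step-Size Bound for Consensus in Multi-Agent Systems with Constant Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the step sizes for which first-order discrete-time consensus tolerates all constant communication delays, when each agent uses its own current state. On a fixed, strongly connected network with nonnegative weights, consensus holds for every choice of constant link delays if and only if the step size is below $2/q$, where $q$ is the spectral radius of the signless Laplacian. On every irregular network this exceeds the classical bound $1/\Delta_{\max}$, the reciprocal of the maximum degree, by a factor that approaches two on stars. The delays that fail at $2/q$ are classified by a greatest common divisor of cycle lengths. For an undirected network with a uniform delay $d\ge1$, consensus holds from all initial histories exactly on $(0,2/q)$ if $d$ is odd or the network is bipartite or regular. In the remaining case, the limit for large $d$ exceeds $2/q$ by an explicit term of order $d^{-2}$. For nonuniform delays there need not be a single limit: on suitable large complete graphs, every finite pattern of convergence and failure strictly between $1/\Delta_{\max}$ and $2/\Delta_{\max}$ occurs.

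## I. Introduction

Consensus iterations allow the agents of a network to agree on a value through local exchanges. An agent knows its own state immediately, but the states of its neighbors arrive late, often by an amount unknown to the designer. The step size must therefore be chosen without knowledge of the delays. This paper finds exactly how large it can be when the delays are constant.

Naderi, Blondin and Roy [1] recently studied this iteration on undirected graphs. For a uniform delay $d$ on a regular graph, their condition on the step size $c$ amounts to $c<1/(d\Delta_{\max})$, where $\Delta_{\max}$ is the maximum degree. For nonuniform delays they give a linear matrix inequality (LMI), which must be solved again for each step size and each set of delays, and they search for the largest step size by bisection. Their main theorems identify the consensus value under these conditions.

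The best earlier delay-independent bound known to us is $c<1/\Delta_{\max}$. Below it, each update is a convex combination with a positive self-weight, and consensus holds even under bounded time-varying delays [2], [3]. Tian and Liu [4] treated diverse constant delays in the frequency domain, also under a degree condition on each agent. Atay [5] proved consensus and computed its value for the degree-normalized iteration with gain in $(0,1)$. Umsonst and Ferizbegovic [6] extended that result to dual-rate sampling over the same range of gains. Delay-dependent consensus values also appear in [7], [8]. Without delays, the exact bound on an undirected graph is $2/\lambda_n$, where $\lambda_n$ is the largest Laplacian eigenvalue [9].

Above $1/\Delta_{\max}$ some self-weights are negative, so arguments based on stochastic matrices no longer apply. The main result of this paper is that consensus survives all constant delays if and only if $c<2/q$, where $q$ is the spectral radius of the signless Laplacian. The result covers weighted, strongly connected directed networks and asymmetric delays. The proof compares the system with a nonnegative matrix at each frequency, a standard device in delay-independent stability [10], [11]. The new step is to parametrize the frequency so that the spectral radius of this matrix is log-convex, as in Kingman's theorem [12]. Only the highest frequency then has to be tested.

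A second contribution concerns individual choices of delays. An arithmetic condition on the cycles decides whether consensus fails at $2/q$. The exact range of step sizes follows for all networks with odd delays, all trees with symmetric delays, and all bipartite or regular undirected networks with a positive uniform delay. For the other undirected networks with a large even uniform delay, the range is shown to be an interval, and its endpoint is computed up to $O(d^{-3})$.

Finally, the range is not an interval in general. With symmetric nonuniform delays it can have arbitrarily many components, so bisection need not find the largest admissible step size. Disconnected stability regions have been observed for delay-coupled oscillators [13]. Here every finite pattern between $1/\Delta_{\max}$ and $2/\Delta_{\max}$ is realized within the linear model of [1].

Section II sets up the model. Section III presents the results for uniform and then nonuniform delays. Section IV gives examples, and Section V concludes. The two longer proofs are in the appendices.

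## II. Preliminaries and Problem Description

Consider $n\ge2$ agents and a nonnegative weight matrix $H=[h_{ij}]$ with zero diagonal. A pair $(i,j)$ with $h_{ij}>0$ is a *link*. The network is assumed throughout to be strongly connected, so $H$ is irreducible. Define
$$\delta_i=\sum_jh_{ij},\quad \Delta=\operatorname{diag}(\delta_i),\quad L=\Delta-H,\quad Q=\Delta+H,\quad q=\rho(Q),$$
where $\rho$ is the spectral radius, and let $\Delta_{\max}=\max_i\delta_i$. The Laplacian $L$ has rank $n-1$, right null vector $\mathbf 1$, and a positive left null vector $\xi$.

The network is *regular* if all $\delta_i$ are equal and *undirected* if $H=H^T$. It is a *simple graph* if it is undirected with weights in $\{0,1\}$. For undirected networks we take $\xi=\mathbf 1$ and write $\lambda_n$ for the largest eigenvalue of $L$.

A *delay profile* $\tau$ assigns an integer $\tau_{ij}\ge0$ to each link. It is *symmetric* if $\tau_{ij}=\tau_{ji}$ whenever both links exist. For a step size $c>0$, the update rule is
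$$x_i(k+1)=x_i(k)+c\sum_jh_{ij}\big(x_j(k-\tau_{ij})-x_i(k)\big),\qquad k\ge0.\tag{1}$$
Each component of the priority vectors in [1] obeys (1) on a simple graph with a symmetric profile.

The *history* is $x(-\tau_{\max}),\dots,x(0)$, and it is *constant* if these vectors coincide. A step size is *admissible* if $x(k)$ converges to a multiple of $\mathbf 1$ from every history. This is the property tested by the eigenvalue and LMI conditions of [1]. The problem is to describe the set $\mathcal C(\tau)$ of admissible step sizes. Because [1] starts from constant histories, we also record when failure occurs from such a history.

Let $H(z)=[h_{ij}z^{-\tau_{ij}}]$ and
$$M(z)=(z-1)I+c\Delta-cH(z).$$
A *root* is a number $z\ne0$ with $\det M(z)=0$. The *period* of the profile is
$$g=\gcd\Big\{\sum_{(i,j)\in Z}(\tau_{ij}+1):\ Z\text{ a directed cycle}\Big\},$$
where an undirected edge counts as a cycle of two links. For $|z|=1$,
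$$z^g=1\iff\text{there are }\sigma_i\text{ with }|\sigma_i|=1\text{ and }\sigma_j=z^{\tau_{ij}+1}\sigma_i\text{ on every link}.\tag{2}$$
One direction follows by multiplying around cycles. For the other, set $\sigma_1=1$ and propagate along paths. This is consistent because the network is strongly connected and closed walks decompose into cycles.

The following facts about an irreducible nonnegative matrix $K$ will be used [14, Ch. 8].

- **(P1)** $\rho(K)$ is a simple eigenvalue with positive left and right eigenvectors.
- **(P2)** If $y>0$ and $Ky\le\mu y$, then $\rho(K)\le\mu$, with equality if and only if $Ky=\mu y$.
- **(P3)** (Wielandt) If $|B|\le K$ entrywise, then $\rho(B)\le\rho(K)$. Moreover, $\rho(K)$ is an eigenvalue of $B$ if and only if $B=\Sigma K\Sigma^{-1}$ for a diagonal unitary $\Sigma$.

Let $v>0$ be the unit vector with $Qv=qv$. Since $Hv>0$, we have $q>\Delta_{\max}$. By (P2), $q\le2\Delta_{\max}$, with equality exactly for regular networks.

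## III. Main Results

Four lemmas, valid for arbitrary profiles, precede the theorems. Lemma 1 reduces consensus to the location of the roots. Its part (a) is standard, and the conserved quantity used for the limit is that of [1, Lemma 2]; see also [5]. Lemma 2 contains the main estimate, and Lemmas 3 and 4 bound $\mathcal C(\tau)$ from inside and outside.

**Lemma 1.** *(a) The root $z=1$ is simple for every $c>0$. A step size is admissible if and only if no other root has $|z|\ge1$. In particular, $\mathcal C(\tau)$ is open. For admissible $c$, $x(k)\to\alpha\mathbf 1$ exponentially, where*
$$\alpha=\frac{\sum_i\xi_i\big(x_i(0)+c\sum_jh_{ij}\sum_{l=1}^{\tau_{ij}}x_j(-l)\big)}{\sum_i\xi_i(1+c\psi_i)},\qquad\psi_i=\sum_jh_{ij}\tau_{ij}.\tag{3}$$
*(b) If $|z|\ge1$ and $\chi^TM(z)=0$ for a vector $\chi$ that is not a multiple of $\xi$, then $x(k)$ fails to converge for some constant history.*

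*Proof.* Let $H_m$ be the part of $H$ carried by links of delay $m$. Then (1) reads
$$x(k+1)=(I-c\Delta)x(k)+c\sum_mH_mx(k-m).$$
Its block companion matrix has characteristic polynomial $z^{n\tau_{\max}}\det M(z)$.

The adjugate of $M(1)=cL$ is a nonzero multiple of $\mathbf 1\xi^T$. Hence $(\det M)'(1)$ is a nonzero multiple of
$$\xi^TM'(1)\mathbf 1=\sum_i\xi_i(1+c\psi_i)>0.$$
So $1$ is a simple eigenvalue of the companion matrix, and its eigenvector has all entries equal. This gives the criterion and exponential convergence. Openness follows from continuity of the eigenvalues.

If $\chi^TM(z)=0$, define
$$\Phi_x(k)=\chi^T\Big(x(k)+c\sum_mH_m\sum_{l=1}^mz^{l-m-1}x(k-l)\Big).$$
Substituting the recursion and using $\chi^T(I-c\Delta+cH(z))=z\chi^T$ gives $\Phi_x(k+1)=z\Phi_x(k)$. For $z=1$ and $\chi=\xi$, equating $\Phi_x(0)$ with its limit gives (3).

For (b), choose a constant history with $\chi^TLx(0)\ne0$. The increments $e(k)=x(k+1)-x(k)$ obey the same recursion, with $e(0)=-cLx(0)$ and $e(k)=0$ for $k<0$. Thus $|\Phi_e(k)|\ge|\Phi_e(0)|>0$, and $e(k)$ does not tend to zero. ∎

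For $0<c<2/\Delta_{\max}$ and $t\in[0,1]$, set
$$b_i=c\delta_i,\qquad f_i(t)=\sqrt{(1-t)b_i^2+t(2-b_i)^2},$$
$$K(t)=\big[ch_{ij}/f_i(t)\big],\qquad r(t)=\rho(K(t)).$$
For $|z|\ge1$, set $t(z)=\min\{1,|z-1|^2/4\}$.

**Lemma 2.** *Let $0<c<2/\Delta_{\max}$.*

*(a) If $|z|\ge1$, then $|z-1+b_i|\ge f_i(t(z))$, with equality only if $|z|=1$. Every root with $|z|\ge1$ satisfies $r(t(z))\ge1$.*

*(b) If $0<t<t_0\le1$, then $r(t)\le r(t_0)^{t/t_0}$. The inequality is strict unless all $b_i$ equal $1$.*

*Proof.* (a) Since $2\operatorname{Re}(z-1)=|z|^2-1-|z-1|^2$,
$$|z-1+b_i|^2=b_i^2+(1-b_i)|z-1|^2+b_i(|z|^2-1).$$
If $|z-1|\le2$, the right side equals $f_i(t(z))^2+b_i(|z|^2-1)$. If $|z-1|>2$, then $|z-1+b_i|>2-b_i=f_i(1)$. This proves the first claim. Consequently,
$$B(z)=\Big[\frac{ch_{ij}z^{-\tau_{ij}}}{z-1+b_i}\Big]\quad\text{satisfies}\quad|B(z)|\le K(t(z)).\tag{4}$$
The number $z$ is a root exactly when $1$ is an eigenvalue of $B(z)$. The second claim now follows from (P3).

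(b) Let $\theta=t/t_0$, and take $y>0$ with $K(t_0)y=r(t_0)y$. Since $f_i^2$ is affine in $t$, the weighted arithmetic–geometric mean inequality gives
$$f_i(t)^2=(1-\theta)b_i^2+\theta f_i(t_0)^2\ge\big(b_i^{1-\theta}f_i(t_0)^\theta\big)^2.\tag{5}$$
This is strict when $b_i\ne1$, because $f_i(t_0)^2-b_i^2=4t_0(1-b_i)$. Jensen's inequality with weights $h_{ij}/\delta_i$, followed by (5), yields
$$c\sum_jh_{ij}y_j^\theta\le b_i^{1-\theta}\Big(c\sum_jh_{ij}y_j\Big)^\theta=b_i^{1-\theta}\big(r(t_0)f_i(t_0)y_i\big)^\theta\le r(t_0)^\theta f_i(t)\,y_i^\theta.$$
Apply (P2) to $K(t)$ and the vector $(y_i^\theta)$. ∎

**Lemma 3.** *For every profile, $(0,2/q)\subseteq\mathcal C(\tau)$. The endpoint $2/q$ is inadmissible if and only if $g$ is even, or the network is regular and $g>1$.*

*Proof.* Let $c\le2/q$. Lemma 2 applies because $q>\Delta_{\max}$. From $Qv=qv$,
$$(K(1)v)_i=\frac{cq-b_i}{2-b_i}\,v_i.$$
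If $c<2/q$, then $r(1)<1$ by (P2), and Lemma 2(b) gives $r(t)<1$ on $(0,1]$. By Lemma 2(a), the only root with $|z|\ge1$ is $z=1$. Thus $c$ is admissible.

Now let $c=2/q$, so that $r(1)=1$ and $r(t)\le1$ on $(0,1]$. Suppose that $z\ne1$ is a root with $|z|\ge1$, and write $t=t(z)$. Then $r(t)=1$, and (P3) forces equality in (4). Lemma 2(a) gives $|z|=1$. By Lemma 2(b), either $t=1$, which means $z=-1$, or all $b_i$ equal $1$, which means that the network is regular.

The only candidates are therefore $z=-1$ and, for regular networks, the other points $z\neq1$ of the unit circle. Every candidate satisfies $r(t)=1$ and $z-1+b_i=zf_i(t)$, so
$$B(z)_{ij}=z^{-\tau_{ij}-1}K(t)_{ij}.$$
By (P3) and (2), a candidate is a root if and only if $z^g=1$. ∎

The next lemma uses the switching of signs familiar from signed Laplacians [15].

**Lemma 4.** *(a) If $g$ is even, no $c\ge2/q$ is admissible.*

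*(b) Let the network be undirected and the profile symmetric, and let $\lambda_\tau$ be the largest eigenvalue of $\Delta-H(-1)$. Then no $c\ge2/\lambda_\tau$ is admissible. On a simple graph, $\lambda_\tau\ge\Delta_{\max}+1$.*

*Proof.* (a) Apply (2) with $z=-1$ to obtain $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_i=\pm1$. For real $s\ge1$,
$$\Sigma M(-s)\Sigma=c(\Delta+H(s))-(s+1)I.\tag{6}$$
The continuous function $c\rho(\Delta+H(s))-(s+1)$ equals $cq-2\ge0$ at $s=1$ and tends to $-\infty$. It vanishes at some $s\ge1$, and $-s$ is then a root.

(b) The matrix $M(-s)$ is real and symmetric. Its largest eigenvalue equals $c\lambda_\tau-2\ge0$ at $s=1$ and tends to $-\infty$. Again there is a root $-s\le-1$.

On a simple graph, the quadratic form of $\Delta-H(-1)$ is the sum over edges of $(y_i-(-1)^{\tau_{ij}}y_j)^2$. Put $y_i=\Delta_{\max}$ at one vertex $i$ of maximum degree, $y_j=-(-1)^{\tau_{ij}}$ at its neighbors, and zero elsewhere. The form is at least $\Delta_{\max}(\Delta_{\max}+1)^2$, while $\|y\|^2=\Delta_{\max}(\Delta_{\max}+1)$. ∎

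### A. Uniform delays

For an undirected network, define
$$\eta=v^THv,\qquad\beta=v^TH(qI-Q)^+Hv,\qquad\kappa=\frac{q(\eta+2\beta)}{8\eta^2}-\frac14,$$
where $^+$ denotes the pseudoinverse. Here $\eta>0$, $\beta\ge0$ and $q-2\eta=v^TLv$. If the network is irregular, $v$ is not a multiple of $\mathbf 1$, so $q>2\eta$ and $\kappa>0$.

**Theorem 1.** *Let the network be undirected and connected, with delay $d\ge1$ on every link.*

*(a) If $d$ is odd, or the network is bipartite, or it is regular, then $\mathcal C(\tau)=(0,2/q)$.*

*(b) Otherwise, $(0,2/q+\varepsilon)\subseteq\mathcal C(\tau)\subseteq(0,2/\lambda_n)$ for some $\varepsilon>0$. For each such network and all sufficiently large even $d$, $\mathcal C(\tau)=(0,c_d)$, where*
$$c_d=\frac2q\Big(1+\frac{\kappa\pi^2}{d^2}+O(d^{-3})\Big).\tag{7}$$

*(c) If the network is irregular and $c\notin\mathcal C(\tau)$, then $x(k)$ fails to converge for some constant history.*

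*Proof.* (a) If $d$ is odd or all cycles have even length, then $g$ is even, and Lemmas 3 and 4(a) apply. If the network is regular, put $b=c\Delta_{\max}=cq/2$. Then
$$z^dM(z)\mathbf 1=(z-1)(z^d+bz^{d-1}+\dots+b)\mathbf 1.$$
The zeros of the second factor differ from $1$, and their product has modulus $b$. Hence no $c\ge2/q$ is admissible, and Lemma 3 gives the converse.

(b) The network has cycles of length two and of odd length, so $g=d+1$ is odd. Lemma 3 and openness give the first inclusion. Lemma 4(b) gives the second, since $H(-1)=H$. The statement for large $d$ is proved in Appendix I.

(c) The equation $\mathbf 1^TM(z)=0$ says that $z-1+c\delta_j(1-z^{-d})=0$ for all $j$. Two distinct degrees force $z^{-d}=1$ and then $z=1$. Lemma 1(b) therefore applies to every other root with $|z|\ge1$. ∎

#### 1) Comparison of step-size bounds

On a regular graph, Theorem 1 enlarges the range $c<1/(d\Delta_{\max})$ of [1] by the factor $d$. In that case sufficiency is classical [2], and the theorem shows that the classical bound is exact for arbitrary histories. On every irregular network, $2/q$ is strictly larger than the classical bound.

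No eigenvalue computation is needed to go past $1/\Delta_{\max}$ when no two agents of maximum degree are linked. The degree vector satisfies $(Q\delta)_i=\sum_jh_{ij}(\delta_i+\delta_j)$, so (P2) gives the familiar estimate $q\le\max_{h_{ij}>0}(\delta_i+\delta_j)$. Hence the local condition
$$c\,(\delta_i+\delta_j)<2\quad\text{on every link}$$
guarantees consensus. By Lemma 3, it does so for nonuniform delays as well.

### B. Nonuniform delays

The next theorem is the main result.

**Theorem 2.** *Let the network be strongly connected.*

*(a) For $c>0$, the following are equivalent:*

1. *$c$ is admissible for every delay profile;*
2. *$x(k)$ converges for every constant history and every symmetric profile with delays in $\{1,2\}$;*
3. *$c<2/q$.*

*When they hold, convergence is exponential and the consensus value is (3). For an undirected network, a symmetric profile and a constant history, this value is*
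$$\alpha=\frac{\sum_i(1+c\psi_i)x_i(0)}{\sum_i(1+c\psi_i)}.\tag{8}$$

*(b) Fix a profile. If $g$ is even, then $\mathcal C(\tau)=(0,2/q)$. If the network is regular and $g>1$, then $2/q\notin\mathcal C(\tau)$. In all other cases, $\mathcal C(\tau)\supseteq(0,2/q+\varepsilon)$ for some $\varepsilon>0$.*

*(c) On a simple graph, every symmetric profile satisfies*
$$\Big(0,\frac2q\Big)\subseteq\mathcal C(\tau)\subseteq\Big(0,\frac2{\Delta_{\max}+1}\Big).$$

*Proof.* Lemma 3 shows that statement 3 implies statement 1, which clearly implies statement 2.

Suppose that $c\ge2/q$. Give delay $2$ to all links into or out of agent $1$, and delay $1$ to the others. Then (2) holds for $z=-1$, with $\sigma_1=-1$ and $\sigma_i=1$ for $i\ne1$, so $g$ is even. By (6) and (P1), the root found in Lemma 4(a) has a left null vector $\Sigma y$ with $y>0$. This vector has entries of both signs, so it is not a multiple of $\xi$. By Lemma 1(b), statement 2 fails.

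Formula (8) is (3) with $\xi=\mathbf 1$ and $h_{ij}\tau_{ij}=h_{ji}\tau_{ji}$. Part (b) follows from Lemmas 3 and 4(a) and the openness of $\mathcal C(\tau)$. Part (c) follows from Lemmas 3 and 4(b). ∎

Formula (8) is the value found in [1, Theorem 2]. Part (a) replaces the LMI hypothesis of that theorem by the weakest condition on $c$ that works for all constant delays.

The period is even whenever all delays are odd. It is also even on a tree with symmetric delays, where each directed cycle contributes $2(\tau_{ij}+1)$. Part (b) gives the complete admissible set in both cases.

On the complete graph, part (c) leaves undecided only step sizes between $1/(n-1)$ and $2/n$. The last theorem shows that no threshold describes this region in general.

**Theorem 3.** *Let $S$ and $U$ be disjoint finite subsets of $(1,2)$. For every sufficiently large prime $p$, the complete simple graph on $n=p^2$ agents has a symmetric profile of positive delays such that:*

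- *$c=b/(n-1)$ is admissible for every $b\in S$;*
- *for $c=b/(n-1)$ with $b\in U$, $x(k)$ fails to converge for some constant history.*

*In particular, $\mathcal C(\tau)$ can have arbitrarily many connected components.*

*Proof.* See Appendix II. The last assertion follows by interlacing $S$ and $U$. ∎

## IV. Examples

The values in this section are computed from the formulas above, without simulation. Table I compares the bounds on four simple graphs.

**Table I.** Upper limits on the step size.

| Graph | Classical, $1/\Delta_{\max}$ | All constant delays, $2/q$ | No delay, $2/\lambda_n$ |
|---|---|---|---|
| Path on 4 agents | $1/2$ | $2-\sqrt2$ | $2-\sqrt2$ |
| Star with $m$ leaves | $1/m$ | $2/(m+1)$ | $2/(m+1)$ |
| Complete graph on 4 agents, minus an edge | $1/3$ | $(3-\sqrt5)/2$ | $1/2$ |
| Complete graph on $n$ agents | $1/(n-1)$ | $1/(n-1)$ | $2/n$ |

For their four-agent example, the authors of [1] report that the LMI is feasible up to $c=0.58$ and that the iteration diverges at $c=0.59$. Their text does not specify the graph. If it is a path, Theorem 2(b) explains both observations: the exact limit is $2-\sqrt2\approx0.5858$ for every symmetric profile.

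On a star, the two bounds in Theorem 2(c) coincide, and their ratio to the classical bound tends to $2$ as $m$ grows. With three leaves and $d=1$, the expression in [1, Lemma 3] evaluates to $2/3$, whereas the true limit is $1/2$. The regularity assumption used in the proof of that lemma therefore cannot be dropped.

For the third graph, the largest eigenvalue of $\Delta+wH$ for $w>0$ is $\tfrac12\big(5+w+\sqrt{17w^2+2w+1}\big)$. Its first two derivatives at $w=1$ give $\eta\approx2.5125$ and $2\beta\approx0.0894$, so $\kappa\approx0.0198$. The limit is $(3-\sqrt5)/2\approx0.382$ for every odd uniform delay. For large even $d$ it is higher by a relative amount of about $0.195/d^2$.

## V. Conclusion

On a fixed, strongly connected network, the iteration (1) reaches consensus under all constant delays exactly when $c<2/q$. The period of the delay profile, together with regularity of the network, decides whether the endpoint fails. For positive uniform delays on undirected networks, the admissible set was found exactly, except for even delays on irregular non-bipartite networks, where it was found asymptotically. For nonuniform delays it can have arbitrarily many components.

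It remains open whether the set in Theorem 1(b) is an interval for every even $d$. Time-varying delays are not covered by the analysis.

## Appendix I. Proving the Large-Delay Statement of Theorem 1

Let the network be undirected, irregular and not bipartite, and let $d$ be even. Then
$$\Delta_{\max}<\lambda_n<q.$$
The first inequality holds because no coordinate vector is an eigenvector of $L$. For the second, a real unit vector $y$ satisfies $y^TLy\le|y|^TQ|y|\le q$. Equality throughout would require $|y|=v$ and $y_iy_j<0$ on every link, making the network bipartite.

Write $\gamma=1/c$. The number $z=-e^s$ is a root if and only if
$$\gamma(1+e^s)\text{ is an eigenvalue of }\Delta+wH,\qquad w=-e^{-ds}.\tag{9}$$

**Step 1: the Perron branch.** For $w>0$, let $\Lambda(w)$ be the largest eigenvalue of $\Delta+wH$. By (P1) and perturbation theory for a simple eigenvalue, $\Lambda$ is analytic, $\Lambda'>0$, and
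$$\Lambda(0^+)=\Delta_{\max},\quad\Lambda(1)=q,\quad\Lambda'(1)=\eta,\quad\Lambda''(1)=2\beta.$$
Define $\ell$ on $(\Delta_{\max},\infty)$ by $\Lambda(e^{\ell(\lambda)})=\lambda$. Then $\ell'>0$ and
$$\ell(q)=0,\qquad\ell'(q)=\frac1\eta,\qquad\ell''(q)=-\frac{\eta+2\beta}{\eta^3}.$$

Extend $\ell$ holomorphically to a connected neighborhood of $[\lambda_n,q]$. By the identity theorem, $\lambda$ remains an eigenvalue of $\Delta+e^{\ell(\lambda)}H$ there. Conversely, since $q$ is a simple eigenvalue of $Q$ and $\eta\neq0$, for complex $(\lambda,w)$ near $(q,1)$ the number $\lambda$ is an eigenvalue of $\Delta+wH$ only if $w=e^{\ell(\lambda)}$.

Let $R(\gamma,\phi)=\operatorname{Re}\ell\big(\gamma(1+e^{\mathrm i\phi})\big)$, which is even in $\phi$. At $(q/2,0)$,
$$R=0,\qquad\partial_\gamma R=\frac2\eta,\qquad\partial_\phi^2R=-\frac q2\ell'(q)-\frac{q^2}4\ell''(q)=\frac{2q\kappa}\eta.$$
By the implicit function theorem, the zeros of $R$ near this point form the curve
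$$\gamma=\Gamma(\phi)=\frac q2\big(1-\kappa\phi^2+O(\phi^4)\big).\tag{10}$$

**Step 2: a root that crosses the unit circle once.** Fix a sufficiently small $s_0>0$. For large $d$ and all $\gamma\in[\lambda_n/2,q/2]$, the right side of
$$s=\frac{\mathrm i\pi-\ell(\gamma(1+e^s))}d\tag{11}$$
is a contraction of the disc $|s|\le s_0$. Its unique fixed point $s_d(\gamma)$ is $O(1/d)$ and satisfies (9). Differentiating (11) gives, uniformly in $\gamma$,
$$\operatorname{Re}s_d'(\gamma)=-\frac{2\ell'(2\gamma)}d+O(d^{-2})<0.$$

At the left endpoint, $\operatorname{Re}s_d(\lambda_n/2)=-\ell(\lambda_n)/d+O(d^{-2})>0$. At the right endpoint, $\operatorname{Re}s_d(q/2)<0$, because $2/q$ is admissible. So $\operatorname{Re}s_d$ has a unique zero $\gamma_d$. Put $c_d=1/\gamma_d$. The root $-e^{s_d(\gamma)}$ excludes $c\in[c_d,2/\lambda_n]$, and Lemma 4(b) excludes all larger $c$.

Write $s_d(\gamma_d)=\mathrm i\phi_d$. The imaginary part of (11) gives $\phi_d=\pi/d+O(d^{-2})$. The real part gives $R(\gamma_d,\phi_d)=0$, so $\ell(2\gamma_d)\to0$ and $\gamma_d\to q/2$. Hence $\gamma_d=\Gamma(\phi_d)$, and (10) yields (7).

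**Step 3: no smaller step size fails.** Suppose that, for arbitrarily large even $d$, some $c<c_d$ is inadmissible. Take the smallest such $c$, which exists by Lemma 3 and openness, and let $\gamma=1/c$. Then $\gamma_d<\gamma<q/2$, so $\gamma\to q/2$. Since $c$ is a limit of admissible step sizes, all roots lie in the closed unit disc. By Lemma 1 and conjugation, there is a root $z=-e^{\mathrm i\phi}$ with $0\le\phi<\pi$.

We first show that $\phi\to0$. Fix $t_0\in(0,1)$. At step size $2/q$ we have $r(1)=1$, so Lemma 2(b) and irregularity give $r(t_0)<1$. By continuity, the same holds at step size $c$ for large $d$. Lemma 2(b) then gives $r<1$ on $(0,t_0]$, and Lemma 2(a) gives $\cos^2(\phi/2)=t(z)>t_0$. As $t_0$ is arbitrary, $\phi\to0$.

Next, pass to a subsequence on which $w=-e^{-\mathrm id\phi}$ converges to some $w_*$ with $|w_*|=1$. By (9), $q$ is an eigenvalue of $\Delta+w_*H$. A unit eigenvector $y$ satisfies
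$$q=y^*\Delta y+w_*\,y^*Hy.$$
Both quadratic forms are real and $y^*\Delta y<q$, so $w_*$ is real. The value $w_*=-1$ is excluded by $\lambda_n<q$. Thus $w\to1$.

Step 1 now gives, for some integer $m$ depending on $d$,
$$\ell\big(\gamma(1+e^{\mathrm i\phi})\big)=\mathrm i\big((2m+1)\pi-d\phi\big).$$
The left side tends to zero, so $d\phi=(2m+1)\pi+o(1)$ and $m\ge0$. If $m=0$, then $\mathrm i\phi$ solves (11), which forces $\gamma=\gamma_d$. If $m\ge1$, then $\phi\ge2\phi_d$ for large $d$, and (10) gives $\gamma=\Gamma(\phi)<\Gamma(\phi_d)=\gamma_d$. Both cases contradict $\gamma>\gamma_d$. ∎

## Appendix II. Proving Theorem 3

Replace each $b\in(1,2)$ by $\nu=1-1/b\in(0,1/2)$, and regard $S$ and $U$ as sets of values of $\nu$. Let $P$ be the generating function of a probability distribution on $\{2,3,\dots\}$, holomorphic near the closed unit disc. It will describe the distribution of $\tau_{ij}+1$. Put
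$$E_\nu(u)=1-P(u)-\nu(1-u).$$
Then $E_\nu(0)\ne0$, and $u=1$ is a simple zero because $P'(1)>\nu$. Call $P$ *suitable* if:

- for $\nu\in S$, the only zero of $E_\nu$ in $|u|\le1$ is $u=1$;
- for $\nu\in U$, $E_\nu$ has a zero in $|u|<1$.

We construct a suitable polynomial and then realize it on a complete graph.

**Step 1: a chain of discs.** The points $\nu(1-\omega)$ with $|\omega|=1$ form the circle with diameter $[0,2\nu]$. Choose $\varrho>0$ so small that the closed discs of radius $\varrho$ centered at $2\nu$, $\nu\in U$, are disjoint, have their real diameters in $(0,1)$, and miss the circles belonging to $S$.

Choose an odd integer $N>\pi/\varrho$, and let $\omega_0=e^{\mathrm i\pi(N-1)/N}$. Then $N\ge3$, $\omega_0^N=1$ and $|1+\omega_0|<\varrho$.

Complete the real diameters of these discs to a partition $0=a_0<a_1<\dots<a_m=1$. Let $D_j$ be the closed disc with diameter $[a_{j-1},a_j]$. Because $N$ is odd, $\nu(1-\omega)$ is not real when $\omega^N=1$ and $\omega\ne1$. If the added intervals are short enough, we therefore have:

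- **(D1)** For $\nu\in U$, the point $\nu(1-\omega_0)$ is interior to some $D_j$.
- **(D2)** For $\nu\in S$, $\omega^N=1$ and $\omega\ne1$, the point $\nu(1-\omega)$ lies in no $D_j$.

**Step 2: a suitable distribution.** For small $\varepsilon>0$, let $\varepsilon_j=\varepsilon^{m+1-j}$ and take the mixture of geometric distributions
$$P(u)=\sum_{j=1}^m(a_j-a_{j-1})\frac{\varepsilon_ju^N}{1-(1-\varepsilon_j)u^N}.$$
With $\zeta=u^{-N}-1$,
$$1-P(u)=\sum_{j=1}^m(a_j-a_{j-1})\frac{\zeta}{\zeta+\varepsilon_j}.\tag{12}$$
Define
$$T_j(s)=a_{j-1}+(a_j-a_{j-1})\frac s{1+s}.$$
This function maps the open right half-plane onto the interior of $D_j$.

Let $\nu\in U$, and take $j$ from (D1). Substitute $u=\omega_0(1+\varepsilon_js)^{-1/N}$ with $\operatorname{Re}s>0$, so that $|u|<1$ and $\zeta=\varepsilon_js$. As $\varepsilon\to0$, (12) shows that
$$E_\nu(u)\to T_j(s)-\nu(1-\omega_0)$$
locally uniformly in $s$. The limit is nonconstant and has a zero. By Hurwitz's theorem, $E_\nu$ has a zero in $|u|<1$ for all small $\varepsilon$.

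Let $\nu\in S$, and suppose that $E_\nu$ has a zero $u\ne1$ with $|u|\le1$ along a sequence $\varepsilon\to0$. Pass to a subsequence on which $u\to\omega$ and every ratio $\zeta/\varepsilon_j$ converges on the Riemann sphere. If all the ratios tend to infinity, then $1-P(u)\to1$. This is impossible, since $|\nu(1-u)|\le2\nu<1$.

Let $j$ be the least index for which $\zeta/\varepsilon_j$ has a finite limit $s$. Then $\zeta\to0$, so $\omega^N=1$. From $|1+\zeta|\ge1$ we get $\operatorname{Re}\zeta\ge-|\zeta|^2/2$, and hence $\operatorname{Re}s\ge0$. Passing to the limit in (12) gives
$$\nu(1-\omega)=T_j(s)\in D_j.$$
By (D2), $\omega=1$, and therefore $j=1$ and $s=0$. Dividing the equation $E_\nu(u)=0$ by $1-u$ gives
$$\nu=\frac\zeta{1-u}\cdot\frac1{\varepsilon_1}\cdot\sum_{j=1}^m(a_j-a_{j-1})\frac{\varepsilon_1}{\zeta+\varepsilon_j}.$$
The first factor tends to $N$, and the sum tends to $a_1>0$. The right side is thus unbounded, a contradiction. Hence $P$ is suitable for small $\varepsilon$.

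Fix such an $\varepsilon$, and move all probability above a level $k_0$ to $k_0$. As $k_0\to\infty$, the resulting polynomials converge to $P$ uniformly on a disc of radius greater than one. Each $E_\nu$ keeps its zero at $1$. By Hurwitz's theorem, the polynomial is suitable for large $k_0$. From now on, $P$ denotes this polynomial.

**Step 3: realization on a complete graph.** Identify the agents with the points of the affine plane $\mathbb F_p^2$. Each edge has one of $p+1$ directions. Assign to direction $l$ an exponent $k_l$ occurring in $P$, in such a way that
$$\frac1{p+1}\sum_lu^{k_l}\to P(u)$$
coefficientwise as $p\to\infty$. Give all edges of direction $l$ the delay $k_l-1\ge1$. Finally, increase the delay of a single edge by one.

Let $\Pi=\mathbf 1\mathbf 1^T/n$, and let $\Pi_l$ be the orthogonal projection that averages over lines of direction $l$. The edges of direction $l$ have adjacency matrix $p\Pi_l-I$. Nonparallel lines meet exactly once, so $\Pi_l\Pi_{l'}=\Pi$ for $l\ne l'$. The matrices $\Pi_l-\Pi$ are therefore projections onto mutually orthogonal subspaces. Before the single edge is changed,
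$$uH(1/u)=p\Big(\sum_lu^{k_l}\Big)\Pi+p\sum_lu^{k_l}(\Pi_l-\Pi)-\Big(\sum_lu^{k_l}\Big)I.$$
On $|u|\le2$, the last two terms have operator norm $O(p)$, and the changed edge contributes $O(1)$. For $c=b/(n-1)$, the matrix polynomial $(u/b)M(1/u)$ thus satisfies
$$\frac ubM(1/u)=(1-\nu+\nu u)I-P(u)\Pi+o(1)\tag{13}$$
in operator norm, uniformly on $|u|\le2$.

Choose $\varrho_1\in(1,2)$ so that, on $|u|\le\varrho_1$, the function $1-\nu+\nu u$ has no zero and, if $\nu\in S$, the only zero of $E_\nu$ is $1$. This is possible because $\nu<1/2$ and $P$ is suitable. Split $\mathbb C^n$ into the span of $\mathbf 1$ and its orthogonal complement. For large $p$, the block of (13) on the complement has a uniformly bounded inverse, and the off-diagonal blocks tend to zero. The scalar Schur complement is therefore holomorphic and converges to $E_\nu$ uniformly on $|u|\le\varrho_1$.

If $\nu\in S$, Rouché's theorem shows that the Schur complement has exactly one zero in $|u|<\varrho_1$ for large $p$. This zero is $u=1$, since $M(1)$ is singular. By Lemma 1(a), $c$ is admissible.

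If $\nu\in U$, Hurwitz's theorem gives a zero with $0<|u|<1$ for large $p$, and hence a root $z=1/u$ with $|z|>1$. Let $d_0$ be the original delay of the changed edge. The column sum of $M(z)$ at an endpoint of that edge differs from the column sum at any agent not on the edge by $cz^{-d_0}(1-z^{-1})\ne0$. So $\mathbf 1$ is not a left null vector of $M(z)$. By Lemma 1(b), $x(k)$ fails to converge for some constant history. Since $S$ and $U$ are finite, all these conclusions hold together for every sufficiently large prime $p$. ∎
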